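# On the Classes of Nonconvex Problems with Few Constraints That Can Be Solved by Reducing the Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider problems whose objective and constraints are weighted averages of terms built from a fixed finite family of continuous functions on a compact domain, with variables or constants as arguments. The number of constraints and an additive tolerance are fixed, and the number of variables grows. For every such family, either a bounded number of rectangles always reduces the Lagrangian duality gap to the tolerance, or exponentially many are needed for some number of constraints and some tolerance. The first case occurs exactly when any two points have a random midpoint with independent coordinates. The bounds can then be computed by linear programming, and the randomness can be confined to a separable part of the terms. In the second case no polynomial time method gives such bounds, unless SAT has randomized subexponential algorithms.

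**Key words:** Branch and bound, Complexity dichotomy, Duality gap, Hidden convexity, Lagrangian bound, Shapley–Folkman theorem

## 1. Introduction

A nonconvex problem can be attacked by subdividing its domain until the Lagrangian bound on each piece is nearly exact [3, 7]. Tuy [16] proved the convergence of this method for partly convex programs under compactness or coercivity assumptions. He also asked when Lagrangian bounds can be computed in practice, and whether other convex relaxations can improve on them. Convergence alone leaves these matters open, since the number of pieces may be exponential in the number of branching variables. We determine when this growth can be avoided, for classes of problems specified by the functions they may contain.

Let $C$ be a nonempty compact subset of a Euclidean space. Let $\Gamma$ be a finite family of continuous functions with values in $[-1,1]$, each having at most $k$ arguments ranging over $C$. A *term* is a member of $\Gamma$ in which each argument is replaced by a variable or by a constant from $C$. Variables may be repeated. The class generated by $\Gamma$ consists of the problems

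$$f^*=\min\{F_0(x)\mid F_i(x)\le c_i,\ i=1,\dots,m,\ x\in C^n\},\tag{P}$$

where $F_i=\sum_t w_{it}f_t$ is a finite sum of terms with weights $w_{it}\ge0$, $\sum_t w_{it}\le1$.

Let $f^*_\varepsilon$ be the optimal value when each $c_i$ is increased by $\varepsilon$, with $\min\emptyset=+\infty$. We call $\beta\in\mathbb R\cup\{+\infty\}$ an *$\varepsilon$-exact bound* if

$$f^*_\varepsilon-\varepsilon\le\beta\le f^*.$$

A *rectangle* is a product $M$ of $n$ nonempty subsets of $C$. Its Lagrangian bound is

$$\beta(M)=\sup_{\lambda\ge0}\ \inf_{x\in M}\Big\{F_0(x)+\sum_{i=1}^m\lambda_i(F_i(x)-c_i)\Big\}.\tag{1}$$

A finite covering of $C^n$ by rectangles *reduces the gap to $\varepsilon$* if the least of their bounds is $\varepsilon$-exact.

The decisive property is the existence of *independent midpoints*:

**(IM)** For every $n$ and all $a,b\in C^n$ there is a product probability measure $\mu$ on $C^n$ such that, for every term $f$,

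$$\int f\,d\mu\le\tfrac12\big(f(a)+f(b)\big).\tag{2}$$

Convex families on a convex domain satisfy (IM), with $\mu$ the point mass at $(a+b)/2$. Separable families satisfy it by choosing each coordinate from $a$ or $b$ with a fair coin. If $\mu$ is required to be a point mass, (IM) becomes the midpoint form of Fan's convexlikeness [8].

In statements about algorithms, $\Gamma$, $m$ and $\varepsilon$ are fixed. The weights and right-hand sides are rational, and constants are supplied to an accuracy depending only on $m$ and $\varepsilon$. One implication below uses the following standard hypothesis.

**(H)** For some $\theta>0$, no bounded-error randomized algorithm solves SAT in time $2^{O(s^\theta)}$ on formulas of size $s$.

**MAIN THEOREM.** *The following statements are equivalent.*

(a) *$\Gamma$ satisfies* (IM).

(b) *For all $m$ and $\varepsilon>0$, the gap of every problem* (P) *with $m$ constraints is reduced to $\varepsilon$ by a partition into a number of rectangles depending only on $\Gamma,m,\varepsilon$.*

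(c) *For all fixed $m$ and $\varepsilon>0$, coverings by $2^{o(n)}$ rectangles suffice to do this.*

*They imply the next statement, and under* (H) *they are equivalent to it.*

(d) *For all fixed $m$ and $\varepsilon>0$, an $\varepsilon$-exact bound for* (P) *can be computed in polynomial time.*

Thus, under (H), reducing the duality gap succeeds on every such class on which any efficient method succeeds. We also show that (IM) can hold only through a combination of hidden convexity and separability (Theorem 2). This is a converse to the Shapley–Folkman estimate of Aubin and Ekeland [1], by which separable problems with few constraints have small duality gaps. The theorem does not address restrictions on how terms are assembled, such as sparsity or a bounded number of nonconvex variables.

The closest earlier classification is due to Thapper and Živný [15]. For a finite domain and no side constraints, they proved that either a basic linear relaxation is exact or minimization is NP-hard. The power of that relaxation was characterized in [12]. For infinite domains, sufficient conditions and special families are treated in [2, 4, 17, 18], and Ruozzi [14] characterized exactness for a single instance by graph covers. Bulatov and Marx [5] classified exact satisfiability with cardinality constraints on finite domains. These works do not give the classification above. Side constraints change the answer: submodular families, which are easy without them, can violate (IM).

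Several tools are borrowed. The cones in Section 3 are a closed version of the expressive power used in [15], and Lemma 4 uses a covering construction as in [14]. The counting in Section 2 is in the spirit of Jeroslow [10]. Enumerating the heavy variables and rounding the others is familiar from knapsack algorithms [9] and from randomized rounding [13]. The hardness proof starts from a theorem of Khot [11].

Section 2 proves (c)⇒(a). Section 3 describes the structure behind (IM). Section 4 proves that (a) implies (b) and (d), and Section 5 proves (d)⇒(a) under (H). The implication (b)⇒(c) is trivial. Section 6 gives applications.

## 2. When Are Exponentially Many Partition Sets Needed?

All measures below are Borel probability measures, with the weak topology. The product measures on $C^n$ form a compact set.

**THEOREM 1.** *If* (IM) *fails, there are $m$, $\varepsilon>0$, $\delta>0$ and feasible problems* (P)*, with $m$ constraints and arbitrarily large $n$, for which at least $2^{\delta n}$ rectangles are needed to reduce the gap to $\varepsilon$.*

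*Proof.* Let (IM) fail for $a,b\in C^p$. By compactness there are terms $f_0,\dots,f_m$ for which no product measure satisfies all the inequalities (2). Take such a family minimal under inclusion, and put $\bar f_i=(f_i(a)+f_i(b))/2$. By compactness again, there is $\varepsilon>0$ such that

$$\max_{0\le i\le m}\Big(\int f_i\,d\mu-\bar f_i\Big)\ge4\varepsilon\quad\text{for every product measure }\mu.\tag{3}$$

Introduce $n=pq$ variables $x_{vj}$, with $v\le p$ and $j\le q$, and set

$$F_i(x)=q^{-p}\sum_{j_1,\dots,j_p}f_i(x_{1j_1},\dots,x_{pj_p}),\qquad c_i=\bar f_i+\varepsilon .$$

Then $F_i(x)$ is the integral of $f_i$ against a product of empirical measures. By minimality, some product measure satisfies (2) for $f_1,\dots,f_m$, so (P) is feasible for large $q$. By (3), $f^*_\varepsilon-\varepsilon\ge\bar f_0+3\varepsilon$.

Call a coordinate $(v,j)$ of a rectangle $M$ *free* if its factor contains both $a_v$ and $b_v$. Suppose at most $\varepsilon q/2$ coordinates are not free. Choose $x',x''\in M$ that equal $a_v$ and $b_v$, respectively, at every free coordinate. At most a fraction $\varepsilon/2$ of the summands of $F_i$ involve a coordinate that is not free. Hence

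$$\tfrac12\big(F_i(x')+F_i(x'')\big)\le\bar f_i+\varepsilon,\qquad i=0,\dots,m.$$

Averaging the Lagrangian over $x'$ and $x''$ gives $\beta(M)\le\bar f_0+\varepsilon$.

In a covering that reduces the gap to $\varepsilon$, every rectangle therefore has more than $\varepsilon q/2$ coordinates that are not free. Choose each $x_{vj}$ independently to be $a_v$ or $b_v$ with equal probabilities. The resulting point lies in any one of these rectangles with probability at most $2^{-\varepsilon q/2}$. So we may take $\delta=\varepsilon/(2p)$. □

## 3. Where Do Independent Midpoints Come From?

Let $\mathcal E_p$ be the uniform closure of the set of functions $x\mapsto\min_zF(x,z)$ on $C^p$. Here $z$ is any finite list of further variables, and $F$ is a nonnegative combination of terms plus a real number.

The sets $\mathcal E_p$ are separable closed convex cones. They are preserved by renaming, identifying, adding and fixing variables, and by partial minimization. Moreover, if $W\in\mathcal E_{p'}$ and $g\in\mathcal E_{p+p'}$, then

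$$x\mapsto\min\{g(x,z)\mid z\in\operatorname{argmin}W\}\quad\text{belongs to }\mathcal E_p.\tag{4}$$

Indeed, $\min_z\{g(x,z)+L(W(z)-\min W)\}$ increases to this continuous function as $L\to\infty$, and the convergence is uniform by Dini's theorem.

For a compact $X\subset C^p$, let $\mathcal H(X)$ be the uniform closure of the restrictions to $X$ of members of $\mathcal E_p$. We call $X$ *flat* if $X=\operatorname{argmin}W$ for some $W\in\mathcal E_p$ and $\mathcal H(X)$ is a linear space. For $a,b\in C^p$, let $\mathcal N(a,b)$ be the set of measures $\nu$ on $C^p$ such that

$$\int u\,d\nu\le\tfrac12\big(u(a)+u(b)\big)\qquad\forall u\in\mathcal E_p.\tag{5}$$

**LEMMA 1.** (i) *There is $U\in\mathcal E_p$ such that $\operatorname{argmin}(W+\eta U)$ is flat for all $W\in\mathcal E_p$ and $\eta>0$.*

(ii) *If $a,b$ lie in a flat set $X$ and $\nu\in\mathcal N(a,b)$, then equality holds throughout* (5).

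*Proof.* (i) Take a dense sequence $(u_j)$ in $\mathcal E_p$ and put $U=\sum_j\alpha_ju_j$, where $\alpha_j=2^{-j}/(1+\|u_j\|_\infty)$. On $X=\operatorname{argmin}(W+\eta U)$, the function $-\eta\alpha_ju_j$ differs by a constant from $W+\eta\sum_{i\ne j}\alpha_iu_i\in\mathcal E_p$. Hence $-u_j\in\mathcal H(X)$ for all $j$, and $\mathcal H(X)=-\mathcal H(X)$.

(ii) Applying (5) to a function with argmin $X$ shows that $\nu$ is concentrated on $X$. So (5) extends to $\mathcal H(X)$, which contains $-u$ together with $u$. □

Consider the following absence of interaction.

**(A)** For all flat sets $X\subset C^p$, $X'\subset C^{p'}$, all $a,b\in X$, $a',b'\in X'$ and all $g\in\mathcal E_{p+p'}$,

$$g(a,a')+g(b,b')=g(a,b')+g(b,a').\tag{6}$$

**LEMMA 2.** (IM) *implies* (A).

*Proof.* We first show that each $\mathcal N(a,b)$ contains a product measure. Given finitely many functions $\min_zF(x,z)$, give them disjoint auxiliary variables and extend $a$ and $b$ by minimizing values of these. Apply (IM) to the extended points. The marginal on $x$ is a product measure satisfying (5) for the given functions. Compactness and uniform approximation give one measure for all of $\mathcal E_p$.

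Now take a product measure $\mu\otimes\mu'\in\mathcal N((a,a'),(b,b'))$. Then $\mu\in\mathcal N(a,b)$ and $\mu'\in\mathcal N(a',b')$. Apply Lemma 1(ii) to each argument of $g$ in turn. It shows that $\int g\,d(\mu\otimes\mu')$ is the mean of the four values in (6). This mean is at most $(g(a,a')+g(b,b'))/2$, which gives one inequality in (6). Exchanging $a'$ and $b'$ gives the other. □

By a *projection* we mean the projection of a flat set on one of its coordinates. Let $Z\subset C$ be the closure of the union of all projections. For $s,s'\in Z$, write $s\approx s'$ if, for every term $f$ in two variables, $f(s,z)-f(s',z)$ is independent of $z\in Z$. This is a closed equivalence relation.

Since terms may contain constants, the same independence holds for terms in more variables: change one of the other coordinates at a time. Let $Rs$ denote a fixed representative of the class of $s$. Telescoping shows that every term has a decomposition

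$$f(x_1,\dots,x_l)=f(Rx_1,\dots,Rx_l)+\sum_{j=1}^l h_j(x_j),\qquad x\in Z^l.\tag{7}$$

In particular, every term is separable on a product of classes.

**LEMMA 3.** *Under* (A)*, each projection lies in a single class.*

*Proof.* Let $a,b$ belong to a flat set $X$, let $v$ be a coordinate, and let $f$ be a term in two variables. Put $\Delta(z)=f(a_v,z)-f(b_v,z)$. By (A), $\Delta$ is constant on each projection. We must show that it has the same value on any two projections $Z_0,Z_1$.

By partial minimization, $Z_j=\operatorname{argmin}U_j$ with $U_j\in\mathcal E_1$. Define a concave function on $\mathbb R^4_+$ by

$$V(w)=\min_{z\in C}\{w_0U_0(z)+w_1U_1(z)+w_2f(a_v,z)+w_3f(b_v,z)\}.$$

For $\alpha\ge0$, apply (A) on $X\times X$ to

$$g(x,x')=\min_z\{w_0U_0(z)+w_1U_1(z)+\alpha f(x_v,z)+\alpha f(x'_v,z)\}.$$

This gives $V(w_0,w_1,2\alpha,0)+V(w_0,w_1,0,2\alpha)=2V(w_0,w_1,\alpha,\alpha)$. Thus $V$ is affine along every segment of direction $(0,0,1,-1)$.

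Its slope in this direction is then the same at all points of the open orthant. For a smooth function this holds because a zero diagonal entry of a semidefinite Hessian forces a zero row. The general case follows by mollification.

If $z$ attains the minimum at an interior point $w$, the supergradient inequality shows that $\Delta(z)$ equals this slope. As $w\to(1,0,0,0)$, cluster points of such minimizers lie in $Z_0$. As $w\to(0,1,0,0)$, they lie in $Z_1$. So $\Delta$ has the same value on both sets. □

The next lemma replaces locally consistent distributions, which need not have any joint distribution, by independent ones at no cost.

**LEMMA 4.** *Assume* (A)*. Let $\rho_1,\dots,\rho_n$ be distributions on a finite set $E\subset C$. For each $t$ in a finite set, let there be given a term $f_t$ in $k_t$ variables, indices $v(t,1),\dots,v(t,k_t)$, not necessarily distinct, and a distribution $\pi_t$ on $E^{k_t}$ whose $j$-th marginal is $\rho_{v(t,j)}$. Then there are measures $\mu_1,\dots,\mu_n$, each concentrated on one class of $Z$, such that*

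$$\int f_t\,d\big(\mu_{v(t,1)}\otimes\dots\otimes\mu_{v(t,k_t)}\big)\le\int f_t\,d\pi_t\qquad\forall t.\tag{8}$$

*Proof.* A measure $\mu$ is concentrated on one class exactly when $\mu\otimes\mu$ is concentrated on the closed relation $\approx$. These measures form a compact set, so it suffices to obtain (8) with arbitrarily small error. The families $(\rho,\pi)$ form a rational polytope, so we may also assume that all probabilities are multiples of some $1/q$.

Write $\rho_v$ as the empirical distribution of a list $a_{v,1},\dots,a_{v,q}$. Let $G$ be the symmetric group on $\{1,\dots,q\}$. There are $\sigma_{tj}\in G$ such that $\pi_t$ is the empirical distribution of the tuples $(a_{v(t,j),\sigma_{tj}(i)})_j$, $i=1,\dots,q$.

Introduce variables $x_{v,\sigma}$ for $v\le n$, $\sigma\in G$, and put

$$T_t(x)=\frac1{|G|}\sum_{\sigma\in G}f_t\big((x_{v(t,j),\,\sigma_{tj}\sigma})_j\big).$$

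The group $G$ acts on the variables by right multiplication of the second index, and each $T_t$ is invariant. At the point $x^0_{v,\sigma}=a_{v,\sigma(1)}$ we have $T_t(x^0)=\int f_t\,d\pi_t$.

Let $\bar U$ be the sum of the translates under $G$ of the function $U$ of Lemma 1. For $\eta>0$, minimize over all measures $\nu$ the functional

$$\Phi(\nu)=\sum_t\Big(\int T_t\,d\nu-T_t(x^0)\Big)_+^2+\eta\int\bar U\,d\nu .$$

It is continuous, convex and invariant, so it has an invariant minimizer $\nu$. Comparison with the point mass at $x^0$ gives

$$\int T_t\,d\nu\le\int f_t\,d\pi_t+(2\eta\|\bar U\|_\infty)^{1/2}.\tag{9}$$

The derivative of $\Phi$ from $\nu$ towards any point mass is nonnegative. This means that $W(x)\ge\int W\,d\nu$ for all $x$, where

$$W=2\sum_t\Big(\int T_t\,d\nu-T_t(x^0)\Big)_+T_t+\eta\bar U.$$

Thus $\nu$ is concentrated on $\operatorname{argmin}W$, which is flat by Lemma 1(i).

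By invariance, the distribution $\mu_v$ of $x_{v,\sigma}$ under $\nu$ does not depend on $\sigma$. By Lemma 3, it is concentrated on one class. By (7), the integral of each summand of $T_t$ depends only on these marginals. Hence $\int T_t\,d\nu$ equals the left side of (8). Letting $\eta\to0$ in (9) finishes the proof. □

**THEOREM 2.** *Conditions* (IM) *and* (A) *are equivalent. When they hold, the random midpoint $x$ in* (IM) *can be chosen in $Z^n$ so that $Rx_1,\dots,Rx_n$ are deterministic. Its randomness then affects only the separable part in* (7).

*Proof.* Lemma 2 gives one implication. Assume (A), and let $a,b\in C^n$. For any finite set of terms, apply Lemma 4 to the marginals of the measure with mass $1/2$ at each of $a$ and $b$. By compactness, one family $\mu_1,\dots,\mu_n$, each concentrated on one class, satisfies (2) for all terms. □

## 4. When Do Boundedly Many Linear Programs Suffice?

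Computing (1) directly requires a global minimization. Under (IM), a weaker linear bound is enough.

Put $\omega=\varepsilon/6$. Choose $\delta>0$ so that no member of $\Gamma$ changes by more than $\omega$ when each argument moves by at most $\delta$. Use a grid to partition $C$ into $K$ nonempty cells of diameter at most $\delta/2$. Let $E$ contain one representative of each cell.

**THEOREM 3.** *Assume* (IM)*. For every problem* (P) *there is a partition of $C^n$ into at most*

$$K^{\,8k^2(m+1)\ln(2m+2)/\varepsilon^2}$$

*rectangles $M$, with linear programs whose values $\gamma(M)$ satisfy*

$$f^*_\varepsilon-\varepsilon\le\gamma(M)\le\beta(M).$$

*For fixed $m$ and $\varepsilon$ these programs can be formed and solved in polynomial time. Both $\min_M\gamma(M)$ and $\min_M\beta(M)$ are $\varepsilon$-exact bounds.*

*Proof.* Let $w_i(v)$ be the total weight in $F_i$ of the terms containing $x_v$. Then $\sum_vw_i(v)\le k$. Put

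$$\tau=\frac{\varepsilon^2}{8k\ln(2m+2)}.$$

Call $x_v$ *heavy* if $w_i(v)>\tau$ for some $i$, and *light* otherwise. There are at most $(m+1)k/\tau$ heavy variables. Form the rectangles by assigning a cell to each heavy variable and leaving the light variables unrestricted. Their number is as stated.

Fix such a rectangle $M$. In each term $f_t$, replace each heavy variable by the representative of its cell, and each constant by a point of $E$ within distance $\delta$. This gives a term $f_t^M$ in $k_t$ distinct light variables. Up to renaming, only finitely many such terms exist. We may therefore fix rational tables $\tilde f_t$ on $E^{k_t}$ with

$$f^M_t-2\omega\le\tilde f_t\le f^M_t-\omega.$$

The linear program has as unknowns a distribution $\rho_v$ on $E$ for each light variable and a distribution $\pi_t$ on $E^{k_t}$ for each term. The marginals of $\pi_t$ must equal the corresponding $\rho_v$. Subject to this, let

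$$\gamma(M)=\min\Big\{\sum_tw_{0t}\int\tilde f_t\,d\pi_t\ \Big|\ \sum_tw_{it}\int\tilde f_t\,d\pi_t\le c_i,\ i=1,\dots,m\Big\}.\tag{10}$$

By linear programming duality, $\gamma(M)$ is unchanged when the $m$ displayed constraints are dualized. For $x\in M$, take point masses at the representatives of its coordinates. These satisfy the marginal conditions and give $\int\tilde f_t\,d\pi_t\le f_t(x)$. Hence $\gamma(M)\le\beta(M)$.

For the other inequality we may assume that (10) is feasible. Apply Lemma 4 to an optimal solution and the terms $f_t^M$. Draw the light variables independently from the measures $\mu_v$, and set the heavy variables to their representatives. Then $\mathbb Ef_t(x)\le\int\tilde f_t\,d\pi_t+3\omega$, so

$$\mathbb EF_0(x)\le\gamma(M)+\varepsilon/2,\qquad\mathbb EF_i(x)\le c_i+\varepsilon/2\quad(i\ge1).$$

Changing a light variable $x_v$ changes $F_i$ by at most $2w_i(v)$. The squares of these numbers sum to at most $4k\tau$. McDiarmid's bounded differences inequality (see [6]) gives

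$$\mathbb P(F_i-\mathbb EF_i>\varepsilon/2)\le\exp\Big(-\frac{\varepsilon^2}{8k\tau}\Big)=\frac1{2m+2}.$$

With probability at least $1/2$, none of these $m+1$ events occurs. So $f^*_\varepsilon\le\gamma(M)+\varepsilon$. Finally, $\min_M\beta(M)\le f^*$ by weak duality. □

**REMARK 1.** A point can also be found. Round each $\rho_v$ to multiples of $1/q$ and adjust the $\pi_t$ accordingly. This changes each integral by at most $2kK/q$.

Apply Lemma 4 once, with one index for each distribution on $E$ with denominator $q$. Include every possible term $f_t^M$ on every tuple of indices, with its cheapest coupling. Approximate the resulting measures by rational distributions on $E$. This gives a finite rounding table that serves all instances. For large fixed $q$, sampling from it yields, with probability at least $1/2$, a point with $F_0\le\gamma(M)+2\varepsilon$ and $F_i\le c_i+2\varepsilon$ for all $i\ge1$.

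## 5. Can Another Method Do Better?

**THEOREM 4.** *Assume* (H)*. If* (IM) *fails, there are $m$ and $\varepsilon>0$ for which no polynomial time algorithm, deterministic or randomized, computes an $\varepsilon$-exact bound for all problems* (P) *with $m$ constraints.*

We use the following consequence of Khot's quasi-random PCP theorem [11].

*For every sufficiently small $\theta>0$ there are an integer $d$ and a bounded-error randomized reduction, running in time $2^{O(s^\theta)}$, that maps a SAT formula of size $s$ to a list $\mathcal Q$ of $d$-tuples from $\{1,\dots,n\}$. All indices occur equally often in $\mathcal Q$, and:*

- *if the formula is satisfiable, some set of $n/2$ indices contains at least a fraction $\frac32\,2^{-d}$ of the tuples;*
- *otherwise, every set of $n/2$ indices contains at most a fraction $\frac54\,2^{-d}$ of them.*

Khot's bounds are $(1-O(1/d))2^{1-d}$ and $2^{-d}+2^{-20d}$, with $d$ large. We call the two kinds of list *positive* and *negative*.

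The difficulty is that the available constraints need not confine a block of variables to two values. We show that they do force the blocks to behave like a random mixture of two-valued assignments.

By Theorem 2, (6) fails for some $X,X',a,b,a',b',g$. For $x\in C^p$ define functions on $X'$ by

$$\xi(x)=\tfrac12\big(g(a,\cdot)+g(b,\cdot)\big)-g(x,\cdot),\qquad e=\xi(a)=-\xi(b).$$

The function $e$ is not constant. Scale $g$ so that $\max e-\min e=2$, and put $\kappa=(\max e+\min e)/2$. Write $N(u)=\max_{X'}u$. Then $N(Le)=|L|+\kappa L$ for all real $L$.

For $\mathbf x=(x^1,\dots,x^l)\in(C^p)^l$, $y\in\mathbb R^l_+$ and $L\in\mathbb R$, let

$$P_{\mathbf x}(y,L)=N\Big(\sum_iy_i\xi(x^i)+Le\Big).$$

Since $X'$ is flat, $-P_{\mathbf x}(y,L)=\min_{z\in X'}\{\sum_iy_ig(x^i,z)+h(z)\}$ for some $h\in\mathcal H(X')$ independent of $\mathbf x$. By (4) and uniform approximation of $h$,

$$\mathbf x\mapsto-P_{\mathbf x}(y,L)\quad\text{belongs to }\mathcal E_{lp}.\tag{11}$$

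Define the continuous functions

$$\alpha(x)=N(\xi(x)-e)+\kappa-1,$$

$$\Psi_l(\mathbf x)=N\Big(\sum_{i=1}^l\xi(x^i)-(l-2)e\Big)-(1-\kappa)(l-2),$$

$$A_l(\mathbf x)=\frac14\Big(\Psi_l(\mathbf x)-\sum_{i=1}^l\alpha(x^i)\Big).$$

Their form comes from the following identity for $s\in\{-1,1\}^l$:

$$\Big|\sum_is_i-(l-2)\Big|=(l-2)-\sum_is_i+4\cdot\mathbf 1\{s_1=\dots=s_l=1\}.\tag{12}$$

**LEMMA 5.** *Let $\nu\in\mathcal N(a,b)$. Then $\int\alpha\,d\nu=0$ and $\int A_l\,d\nu^{\otimes l}=2^{-l}$. For any $x^1,\dots,x^n\in\operatorname{supp}\nu$ there is a random set $S\subset\{1,\dots,n\}$ such that, for all $l\ge1$ and all indices $i_1,\dots,i_l$,*

$$\mathbb P(i_1,\dots,i_l\in S)=A_l(x^{i_1},\dots,x^{i_l}).\tag{13}$$

*Proof.* Use (11) and apply Lemma 1(ii) to one block at a time. For every $n$ this gives

$$\int P_{\mathbf x}(y,L)\,d\nu^{\otimes n}(\mathbf x)=2^{-n}\sum_{s\in\{-1,1\}^n}|\langle s,y\rangle+L|+\kappa L.\tag{14}$$

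The two integrals in the lemma follow from (14) and (12).

The hyperplanes $H_s=\{\langle s,y\rangle+L=0\}$ cut $\mathbb R^n_+\times\mathbb R$ into convex cones, on each of which the right side of (14) is linear. If $\zeta,\zeta'$ lie in one such cone, then

$$P_{\mathbf x}(\zeta)+P_{\mathbf x}(\zeta')-P_{\mathbf x}(\zeta+\zeta')$$

is nonnegative, continuous in $\mathbf x$, and has integral zero. It therefore vanishes on $(\operatorname{supp}\nu)^n$. For the given $\mathbf x$, the sublinear function $P_{\mathbf x}$ is thus linear on each cone.

Across a wall lying in $H_s$, its gradient jumps by a nonnegative multiple of $(s,1)$. We claim that the multiple is the same for all walls in $H_s$.

No three vertices of a cube are collinear, so any three distinct vectors $(s,1)$ are linearly independent. Within $\{y>0\}$, two adjacent walls of $H_s$ therefore meet in a face contained in just one other hyperplane $H_{s'}$. Four cones surround that face, and the four gradient jumps around it sum to zero. Since $(s,1)$ and $(s',1)$ are independent, the two multiples for $H_s$ agree. Any two walls in the convex set $H_s\cap\{y>0\}$ are joined by a chain of adjacent walls. This proves the claim.

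Call the common multiple $2\chi(s)$. Subtracting $\sum_s\chi(s)|\langle s,y\rangle+L|$ removes all the jumps, so

$$P_{\mathbf x}(y,L)=\sum_s\chi(s)|\langle s,y\rangle+L|+\langle r,y\rangle+\kappa'L\tag{15}$$

for some $r\in\mathbb R^n$ and $\kappa'\in\mathbb R$. Setting $y=0$ gives $\sum_s\chi(s)=1$ and $\kappa'=\kappa$.

Draw $s$ according to $\chi$, and put $S=\{i\mid s_i=1\}$. Taking $y$ to be the $i$-th unit vector and $L=-1$ in (15) gives $\alpha(x^i)=r_i-\mathbb Es_i$. Next let $y$ count the multiplicities of $i_1,\dots,i_l$, and let $L=2-l$. By (12),

$$\Psi_l(x^{i_1},\dots,x^{i_l})=4\,\mathbb P(i_1,\dots,i_l\in S)+\sum_j\alpha(x^{i_j}),$$

which is (13). □

*Proof of Theorem 4.* Fix a small $\theta$ as in (H), and the corresponding $d$. Choose a dense sequence $(u_j)$ in $\mathcal E_p$ whose members have the form $\min_zF(x,z)$ with rational weights. Put $\bar u_j=(u_j(a)+u_j(b))/2$. For a list $\mathcal Q$, consider the following problem in blocks $x^1,\dots,x^n\in C^p$:

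$$\max\Big\{\frac1{|\mathcal Q|}\sum_{(i_1,\dots,i_d)\in\mathcal Q}\Psi_d(x^{i_1},\dots,x^{i_d})\ \Big|\ \frac1n\sum_iu_j(x^i)\le\bar u_j,\ j=1,\dots,m\Big\}.\tag{16}$$

*Positive lists.* Put $x^i=a$ and $s_i=1$ on the distinguished half of the indices. Put $x^i=b$ and $s_i=-1$ elsewhere. All constraints hold. By (12), the value of $\Psi_d$ on a tuple is

$$4\cdot\mathbf 1\{s_{i_1}=\dots=s_{i_d}=1\}+(\kappa-1)\sum_js_{i_j}.$$

The last sum averages to zero over $\mathcal Q$. So the value of (16) is at least $6\cdot2^{-d}$, for every $m$.

*Negative lists.* We claim that there is an $m$ such that every negative list gives value at most $5.5\cdot2^{-d}$, even when the right-hand sides are increased by $1/m$.

Suppose not. For each $m$ take a negative list and a point violating the claim, and let $\nu_m$ be the empirical measure of its blocks. Along a subsequence, $\nu_m\to\nu$. By density of $(u_j)$, we have $\nu\in\mathcal N(a,b)$.

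Move each block to a nearest point of $\operatorname{supp}\nu$. The mean displacement tends to zero, so the new empirical measures, again denoted $\nu_m$, still tend to $\nu$. The objective changes by $o(1)$, because $\Psi_d$ is bounded and uniformly continuous and all indices occur equally often.

Let $S$ be the random set of Lemma 5 for the new blocks. The average of $\sum_j\alpha(x^{i_j})$ over the tuples is $d\int\alpha\,d\nu_m\to0$. By (13), the expected fraction of tuples contained in $S$ is therefore at least $\frac{11}8\,2^{-d}-o(1)$. Also by (13),

$$\mathbb E\Big(\frac{|S|}n-\frac12\Big)^2=\int A_2\,d\nu_m^{\otimes2}-\int A_1\,d\nu_m+\frac14\ \longrightarrow\ \frac14-\frac12+\frac14=0.$$

Adjusting $S$ to size $n/2$ loses at most a fraction $d\,\big||S|/n-1/2\big|$ of the tuples. For large $m$, some set of size $n/2$ thus contains more than a fraction $\frac54\,2^{-d}$ of them. This contradiction proves the claim. Fix such an $m$.

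*Conversion to* (P). By (11), $-\Psi_d$ is within $0.1\cdot2^{-d}$ of a function $\min_zF$ with rational weights. Change the sign of the objective in (16) and use this function. Give each tuple, and each occurrence of each $u_j$, its own auxiliary variables. Replace $\bar u_j$ by a rational number in $[\bar u_j,\bar u_j+1/(2m)]$. Additive constants may be taken rational and moved to the right-hand sides or to the decision threshold.

Dividing all functions by a fixed integer $\Lambda$ makes each total weight at most one. The result is a problem (P) with $m$ constraints and size polynomial in that of $\mathcal Q$. Its terms use a fixed finite set of constants.

Choose $\varepsilon$ with $\Lambda\varepsilon\le\min\{1/(2m),\,0.1\cdot2^{-d}\}$. In the original units, an $\varepsilon$-exact bound is at most $-5.9\cdot2^{-d}$ for a positive list and at least $-5.7\cdot2^{-d}$ for a negative one. Computing it in polynomial time would solve SAT in randomized time $2^{O(s^\theta)}$, contrary to (H). □

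Theorems 1, 3 and 4 together prove the Main Theorem.

**REMARK 2.** The number of constraints in Theorems 1 and 4 depends on $\Gamma$, and we do not claim that one constraint always suffices. Hypothesis (H) is inherited from Khot's theorem. We do not know whether $\mathrm P\ne\mathrm{NP}$ is enough.

## 6. Applications

I. *Quadratic Programs.* For quadratic families the criterion is explicit.

**COROLLARY 1.** *Let $C=[0,1]$, and let $\Gamma$ consist of polynomials of degree at most two, including $x$ and $-x$. Then* (IM) *holds if and only if all members of $\Gamma$ are convex or all are separable.*

*Proof.* Sufficiency was noted in the Introduction. Assume (IM). The terms $\pm x_i$ force the midpoint to have mean $(a+b)/2$. Put $h=(a-b)/2$. For a member of $\Gamma$ with quadratic part $\langle x,Qx\rangle$, $Q$ symmetric, inequality (2) becomes

$$\sum_iQ_{ii}\operatorname{Var}x_i\le\langle h,Qh\rangle.$$

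If no member has a negative diagonal entry, then $\langle h,Qh\rangle\ge0$ for all $h$, so all members are convex.

Otherwise, fixing all but one argument of some member gives a strictly concave quadratic term in one variable. This term forces $\operatorname{Var}x_i\ge h_i^2$ for every $i$. Take $a,b$ to be opposite vertices of the cube. Then $\operatorname{Var}x_i=h_i^2=1/4$, so $\sum_{i\ne j}Q_{ij}h_ih_j\ge0$ for all choices of signs. This sum has mean zero over the signs, and hence vanishes identically. So all members are separable. □

In particular, the linear functions together with the product $xx'$, the basic nonlinearity of the pooling and bilinear matrix inequality models in [16], generate a class on the hard side. The same holds for the submodular product $-xx'$, although its local marginal relaxation is exact when there are no side constraints [2].

II. *A Class That Is Neither Convex nor Separable.* Let $C$ be the Euclidean unit ball. Let every member of $\Gamma$ have the form

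$$\sum_j\langle\ell_j,x_j\rangle+\psi(\|x_1\|^2,\dots,\|x_l\|^2),$$

with $\psi$ continuous and convex. Given $a,b\in C^n$, the point $(a_v+b_v)/2$ lies in the ball of radius $\big((\|a_v\|^2+\|b_v\|^2)/2\big)^{1/2}$. It is therefore the mean of a distribution on the bounding sphere. Drawing the $x_v$ independently from these distributions verifies (IM).

Such a family need not have any deterministic midpoint. For $C=[-1,1]$ with the terms $\pm x$ and $\pm x^2$, a midpoint of $1$ and $-1$ would have to satisfy both $x=0$ and $x^2=1$. Adding the term $(x^2-x'^2)^2$ destroys separability as well. Theorem 3 still gives $\varepsilon$-exact bounds from a number of linear programs independent of $n$.

## References

1. Aubin, J.-P. and Ekeland, I. (1976), Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research* 1, 225–245.
2. Bauermeister, H., Laude, E., Möllenhoff, T., Moeller, M. and Cremers, D. (2022), Lifting the convex conjugate in Lagrangian relaxations: a tractable approach for continuous Markov random fields. arXiv:2107.06028.
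3. Ben-Tal, A., Eiger, G. and Gershovitz, V. (1994), Global minimization by reducing the duality gap. *Mathematical Programming* 63, 193–212.
4. Bodirsky, M., Mamino, M. and Viola, C. (2019), Piecewise linear valued CSPs solvable by linear programming relaxation. arXiv:1912.09298.
5. Bulatov, A.A. and Marx, D. (2010), The complexity of global cardinality constraints. *Logical Methods in Computer Science* 6(4).
6. Dubhashi, D.P. and Panconesi, A. (2009), *Concentration of Measure for the Analysis of Randomized Algorithms*, Cambridge University Press.
7. Falk, J.E. and Soland, R.M. (1969), An algorithm for separable nonconvex programming problems. *Management Science* 15, 550–569.
8. Fan, K. (1953), Minimax theorems. *Proceedings of the National Academy of Sciences USA* 39, 42–47.
9. Frieze, A.M. and Clarke, M.R.B. (1984), Approximation algorithms for the m-dimensional 0–1 knapsack problem: worst-case and probabilistic analyses. *European Journal of Operational Research* 15, 100–109.
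10. Jeroslow, R.G. (1974), Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming* 6, 105–109.
11. Khot, S. (2006), Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique. *SIAM Journal on Computing* 36, 1025–1071.
12. Kolmogorov, V., Thapper, J. and Živný, S. (2015), The power of linear programming for general-valued CSPs. *SIAM Journal on Computing* 44, 1–36.
13. Raghavan, P. and Thompson, C.D. (1987), Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7, 365–374.
14. Ruozzi, N. (2015), Exactness of approximate MAP inference in continuous MRFs. *Advances in Neural Information Processing Systems* 28.
15. Thapper, J. and Živný, S. (2016), The complexity of finite-valued CSPs. *Journal of the ACM* 63(4), Article 37.
16. Tuy, H. (2005), On solving nonconvex optimization problems by reducing the duality gap. *Journal of Global Optimization* 32, 349–365.
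17. Viola, C. and Živný, S. (2020), The combined basic LP and affine IP relaxation for promise VCSPs on infinite domains. arXiv:2007.01779.
18. Wald, Y. and Globerson, A. (2014), Tightness results for local consistency relaxations in continuous MRFs. *Proceedings of the 30th Conference on Uncertainty in Artificial Intelligence*.
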